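# A Short Correctness Proof for Program Synthesis in Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hozzová, Kovács, Norman and Voronkov on the semantics of clauses with answer literals, which underlies their synthesis of recursion-free programs. Following a classical idea, we interpret the answer predicate as the set of correct outputs, and then apply soundness once. No derivation is transformed and no cases are distinguished. The proof covers every inference system whose conclusions are logical consequences of their premises. Symbols introduced by clausification, if they occur in the statement, are read according to their defining axioms; without this reading the statement is false. The same interpretation proves the synthesis algorithm correct directly: the first false clause of a run identifies the program branch that is taken and shows that its output is correct.

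**Keywords:** Program Synthesis · Saturation · Answer Literals · Superposition

## 1 Introduction

Deductive synthesis obtains a program from a proof that its specification can be met [6]. Hozzová, Kovács, Norman and Voronkov [3] showed how to do this inside a saturation-based prover. For a specification $\forall\bar x.\exists y.F[\bar x,y]$, they replace the inputs by constants $\bar\sigma$ and saturate the clauses of $\neg F[\bar\sigma,y]\lor\mathtt{ans}(y)$. When a clause $C\lor\mathtt{ans}(r)$ appears with $C$ ground and both $C$ and $r$ computable, the prover records the branch "if $\neg C$ then $r$" and continues with $C$ alone.

Their main theorem [3, Theorem 1] justifies this step: a derivation of $C\lor\mathtt{ans}(r)$ establishes $C\lor F[\bar\sigma,r]$. Its proof rewrites the derivation, moves to a relaxed calculus that admits the rewritten derivation, and ends with a case distinction. Two corollaries then turn derived clauses into conditional programs and combine these into one program. In this paper we show that none of these steps is needed.

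**The argument in brief.** The predicate $\mathtt{ans}$ is fresh, so we may let it denote the set of correct outputs. The formula $\neg F[\bar\sigma,y]\lor\mathtt{ans}(y)$ then becomes true, and so does everything soundly derived from it and other true clauses. This is the main theorem. A successful run of the algorithm ends with a false clause, and the only steps that can lead from true clauses to a false one are those that remove an answer literal. The first step that does so supplies a correct output.

Reading $\mathtt{ans}$ as $F$ is an old idea [5], and we claim no novelty for it (see Section 6). Our point is that, applied to interpretations instead of derivations, it is all that the theorem and the algorithm require.

**Contributions.** We obtain the following results, whose proofs are in Appendix A.

- We prove [3, Theorem 1] for every sound inference system, allowing variables and uncomputable symbols in $C$ and $r$. Symbols introduced by clausification are read according to their defining axioms (Section 4.1).
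- For every sound inference system, we prove that the program assembled from ground computable conditions and computable outputs is correct. The proof uses neither the main theorem nor the corollaries of [3] (Section 4.2).
- We prove the extended superposition calculus of [3] sound by one argument for all its rules, so that these results apply to it (Section 5).

## 2 Preliminaries

We work in many-sorted first-order logic with equality $\simeq$ and with terms $\mathtt{if}\ G\ \mathtt{then}\ s\ \mathtt{else}\ t$. All interpretations are models of a fixed, possibly empty, background theory. Symbols outside this theory may be interpreted freely. Substitution avoids variable capture, and $\square$ is the empty clause.

A formula is *true* in an interpretation if it holds under every variable assignment. The sequent $G_1,\dots,G_k\vdash H_1,\dots,H_l$ states that $H_1\lor\dots\lor H_l$ is true in every interpretation in which all $G_i$ are true.

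### 2.1 Specifications and Programs

Throughout, we fix a specification

$$A_1\land\dots\land A_n\rightarrow\forall\bar x.\exists y.F[\bar x,y], \tag{1}$$

where the $A_i$ are closed and the free variables of $F$ are among $\bar x,y$. Some symbols are designated as *computable*, and an expression is computable if it uses only these.

A *program* for (1) is a computable term $P[\bar x]$ such that $A_1,\dots,A_n\vdash F[\bar x,P[\bar x]]$. If $P$ has variables other than $\bar x$, it is thus correct for all their values.

### 2.2 Saturation with Answer Literals

Let $\bar\sigma$ be fresh computable constants and $\mathtt{ans}$ a fresh uncomputable predicate. The *query* is

$$Q:=\forall y.\,(\neg F[\bar\sigma,y]\lor\mathtt{ans}(y)).$$

Saturation starts from the clause set $S_0:=\mathrm{cnf}(A_1\land\dots\land A_n\land Q)$.

An inference system is *sound* if the conclusion of each inference is true in every interpretation in which its premises are true. This is the notion of soundness used in the proofs of [3].

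### 2.3 Clausification

Clausification [7] may introduce *auxiliary symbols*, namely Skolem functions $f$ and names $p$ for subformulas. These are uncomputable, and each has a defining axiom

$$\forall\bar u.\,(\exists z.G[\bar u,z]\rightarrow G[\bar u,f(\bar u)])\qquad\text{or}\qquad\forall\bar u.\,(p(\bar u)\leftrightarrow G[\bar u]).$$

Let $\Delta$ be the set of these axioms. The literal $\mathtt{ans}(y)$ is merely copied into clauses, so $\Delta$ does not mention $\mathtt{ans}$. We use two standard facts.

- **(D1)** Every interpretation of the non-auxiliary symbols expands to a model of $\Delta$.
- **(D2)** Every model of $\Delta$, $A_1,\dots,A_n$ and $Q$ is a model of $S_0$.

For (D1), interpret the auxiliary symbols in their order of introduction: $f$ picks a witness whenever there is one, and $p$ denotes the formula it names. For (D2), note that modulo $\Delta$ each clausification step replaces a formula by an equivalent one or adds a consequence of $\Delta$.

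## 3 Illustrative Example

**Example 1.** Take the assumption $\forall x.\,(q(x,a)\lor q(x,b))$ and the goal $\forall x.\exists y.\,q(x,y)$, with $q,a,b$ computable. The prover may proceed as follows.

1. $q(x,a)\lor q(x,b)$  [assumption]
2. $\neg q(\sigma,y)\lor\mathtt{ans}(y)$  [query]
3. $q(\sigma,b)\lor\mathtt{ans}(a)$  [resolution 1, 2]
4. $q(\sigma,b)$  [answer literal removed from 3]
5. $\mathtt{ans}(b)$  [resolution 4, 2]
6. $\square$  [answer literal removed from 5]

The resulting program is $\mathtt{if}\ \neg q(x,b)\ \mathtt{then}\ a\ \mathtt{else}\ b$.

Fix a model of the assumption and a value for $\sigma$, and let $\mathtt{ans}(y)$ mean $q(\sigma,y)$. Clauses 1–3 are then true. If clause 4 is false, the program returns $a$, and clause 3 says that $a$ is correct. Otherwise clause 6 is the first false clause, the program returns $b$, and clause 5 says that $b$ is correct.

## 4 Correct Programs from Answer Literals

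We now turn the reasoning of Example 1 into general statements, first for one derived clause (Section 4.1) and then for a whole run of the algorithm (Section 4.2).

### 4.1 From Derived Clauses to Answers

The following is Theorem 1 of [3], with the role of auxiliary symbols made explicit. The clauses $C_1,\dots,C_m$ are its additional assumptions.

**Theorem 1 [Meaning of Derived Answer Literals].** *Let the clauses $C,C_1,\dots,C_m$ and the term $r$ be free of $\mathtt{ans}$. If a sound inference system derives $C\lor\mathtt{ans}(r)$ from $S_0\cup\{C_1,\dots,C_m\}$, then*

$$A_1,\dots,A_n,C_1,\dots,C_m\vdash C,\ F[\bar\sigma,r] \tag{2}$$

*holds modulo $\Delta$. If no auxiliary symbol occurs in (2), it holds without $\Delta$.*

In particular, $\Delta$ is not needed when $C$, $r$ and the $C_j$ are computable, which is how [3] applies the theorem.

**Remark 1.** The statement in [3] does not mention $\Delta$, but auxiliary symbols cannot be left unconstrained. For $F=\forall z.\,p(y,z)$, the set $S_0$ contains $\neg p(y,f(y))\lor\mathtt{ans}(y)$. Sequent (2) then reads $\vdash\neg p(y,f(y)),\ \forall z.\,p(y,z)$. This fails on a two-element domain if $p$ is equality and $f$ is the identity.

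**Remark 2.** The proof in [3] replaces $\mathtt{ans}(y)$ by $y\not\simeq r$ throughout the derivation. The result may violate ordering and selection constraints, which therefore have to be lifted. The modified query may be true or false, which causes the case distinction.

Our interpretation of $\mathtt{ans}$ always makes the query true and leaves the derivation untouched. It also does not depend on $r$, so one interpretation serves all derived clauses at once. We exploit this next.

### 4.2 From Runs to Programs

**Definition 1 (Run).** A *run* of an inference system is a finite sequence of clauses ending with $\square$, in which each clause is obtained in one of three ways:

- **(R1)** it belongs to $S_0$;
- **(R2)** it is the conclusion of an inference from earlier clauses;
- **(R3)** it is a ground computable clause $C$, and $C\lor\mathtt{ans}(r)$ occurs earlier for some computable term $r$.

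The pairs $(C_1,r_1),\dots,(C_k,r_k)$ of the steps (R3), in their order of occurrence, are the *branches* of the run. Its *result* is

$$P[\bar\sigma]:=\mathtt{if}\ \neg C_1\ \mathtt{then}\ r_1\ \mathtt{else}\ \cdots\ \mathtt{if}\ \neg C_{k-1}\ \mathtt{then}\ r_{k-1}\ \mathtt{else}\ r_k. \tag{3}$$

If there are no branches, $P$ is any computable term of the output sort. We obtain $P[\bar x]$ by replacing $\bar\sigma$ with $\bar x$, chosen distinct from the variables already present.

Algorithm 1 of [3] is used with calculi that keep answer terms computable. The clauses generated in a successful execution therefore form a run, provided we list each $C\lor\mathtt{ans}(r)$ before the clause $C$ that replaces it. The algorithm builds its output only from the ancestors of $\square$, and these again form a run.

**Theorem 2 [Correctness of Synthesis].** *For every run of a sound inference system, $P[\bar x]$ is a program for (1). This remains true if branches whose term $r_i$ is a variable are omitted before forming (3).*

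The second sentence justifies the simplification made by the implementation in [3]. Unlike [3, Corollary 3], the proof does not require us to know beforehand that the branch conditions cover all inputs.

## 5 Soundness of Superposition with Answer Literals

Theorems 1 and 2 apply to any sound inference system. We now check that the calculus of [3] is one. Each ordinary superposition rule takes one or two clauses $B_1,B_2$, unifies two expressions $E,E'$, and derives an instance of a clause $B$. For rules with two premises we also single out an atom $H$. In the table, $K,K'$ are atoms and $L$ is any literal.

| Rule | $B_1$ | $B_2$ | $E,\,E'$ | $B$ | $H$ |
|---|---|---|---|---|---|
| Superposition | $s\simeq t\lor C$ | $L[s']\lor C'$ | $s,\,s'$ | $L[t]\lor C\lor C'$ | $s\simeq t$ |
| Binary resolution | $K\lor C$ | $\neg K'\lor C'$ | $K,\,K'$ | $C\lor C'$ | $K$ |
| Factoring | $K\lor K'\lor C$ | | $K,\,K'$ | $K\lor C$ | |
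| Equality resolution | $s\not\simeq t\lor C$ | | $s,\,t$ | $C$ | |
| Equality factoring | $s\simeq t\lor s'\simeq t'\lor C$ | | $s,\,s'$ | $s\simeq t\lor t\not\simeq t'\lor C$ | |

In the *extended calculus*, the $i$th premise is $B_i$ or $B_i\lor\mathtt{ans}(r_i)$, and the conclusion is

$$(D\lor B\lor R)\theta. \tag{4}$$

Here $(\theta,D)$ is an abstract unifier [8]. That is, $D$ is a possibly empty disjunction of disequalities and $(D\lor E\simeq E')\theta$ is valid, where $\simeq$ between atoms means equivalence. The clause $R$ is

- **(a)** empty, if no premise has an answer literal;
- **(b)** $\mathtt{ans}(r_i)$, if only the $i$th premise has one;
- **(c)** $\mathtt{ans}(\mathtt{if}\ H\ \mathtt{then}\ r_2\ \mathtt{else}\ r_1)$ or **(d)** $r_1\not\simeq r_2\lor\mathtt{ans}(r_1)$, if both have one.

This scheme includes the rules in Figures 1 and 3 of [3], and those that its scheme (10) generates from Figure 1. The ordering, selection and computability conditions imposed there only forbid inferences, so we can ignore them.

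**Lemma 3 [Soundness of the Extended Calculus].** *Every inference of the form (4) is sound.*

Together with Theorem 2, this shows that every run of the extended calculus yields a program for (1).

**Remark 3.** Lemma 4 of [3] states that answer literals can be added in this way to any sound rule. Some further hypothesis is needed there, which is why we use the shape of the rules. For example, inferring $p(a)$ from $p(x)$ is sound, but inferring $p(a)\lor\mathtt{ans}(x)$ from $p(x)\lor\mathtt{ans}(x)$ is not. To see this, take the domain $\{a,b\}$ with $p=\{b\}$ and $\mathtt{ans}=\{a\}$.

## 6 Related Work

Answer literals are due to Green [1]. Luckham and Nilsson [5] extract answers from a resolution refutation by turning the clauses of the negated query into tautologies and repeating the resolution steps. Our interpretation of $\mathtt{ans}$ is the semantic form of their idea, and it needs no steps to be repeated. Output entries in the deductive tableaux of Manna and Waldinger [6] are read in a similar way.

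Kunen [4] gives a semantics of answer literals that is independent of the details of resolution. It shows that deriving a disjunction of answer literals establishes the corresponding disjunction of instances of the goal. We know that paper only from its abstract and from the account in [3], and its proof may well use the same interpretation as ours.

Hajdu, Hozzová, Kovács and Wagner [2] take the truth of $C\lor F[\bar\sigma,r]$ as the definition of the semantics of an answer clause, and prove one particular calculus sound with respect to it. That calculus keeps the entire program in the answer term. Theorems 1 and 2 hold for every sound calculus, and Theorem 2 also handles the removal of answer literals.

Two further devices come from [3] itself. The proof of its Corollary 3 considers the first false branch condition. We consider the first false clause of the entire run, and this choice makes the intermediate results unnecessary. The proof of its Lemma 5 composes an assignment with the unifier and, for superposition, splits on $s\simeq t$. We organize this calculation so that it covers all rules together.

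## 7 Conclusions

Once $\mathtt{ans}$ denotes the set of correct outputs, the main theorem of [3] is an instance of soundness, with auxiliary symbols read according to their definitions. Correctness of the synthesis algorithm follows by inspecting the first false clause of a run. Our results concern correctness only. We do not address completeness, the computation of unifiers, or the integration with clause splitting.

## References

1. Green, C.: Theorem-proving by resolution as a basis for question-answering systems. Machine Intelligence 4, 183–205 (1969)
2. Hajdu, M., Hozzová, P., Kovács, L., Wagner, E.M.: Completeness of synthesis under realizability assumptions using superposition. arXiv:2605.19683 (2026)
3. Hozzová, P., Kovács, L., Norman, C., Voronkov, A.: Program synthesis in saturation. In: CADE 29, pp. 307–324. Springer (2023). Extended version, whose numbering we follow: arXiv:2402.18962
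4. Kunen, K.: The semantics of answer literals. Journal of Automated Reasoning 17, 83–95 (1996)
5. Luckham, D., Nilsson, N.J.: Extracting information from resolution proof trees. Artificial Intelligence 2, 27–54 (1971)
6. Manna, Z., Waldinger, R.: A deductive approach to program synthesis. ACM Transactions on Programming Languages and Systems 2(1), 90–121 (1980)
7. Nonnengart, A., Weidenbach, C.: Computing small clause normal forms. In: Handbook of Automated Reasoning, vol. I, pp. 335–367. Elsevier and MIT Press (2001)
8. Reger, G., Suda, M., Voronkov, A.: Unification with abstraction and theory instantiation in saturation-based reasoning. In: TACAS 2018, pp. 3–22. Springer (2018)

## A Proofs

**Theorem 1 [Meaning of Derived Answer Literals].** *Let $C,C_1,\dots,C_m$ and $r$ be free of $\mathtt{ans}$. If a sound inference system derives $C\lor\mathtt{ans}(r)$ from $S_0\cup\{C_1,\dots,C_m\}$, then (2) holds modulo $\Delta$. If no auxiliary symbol occurs in (2), it holds without $\Delta$.*

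*Proof.* Take a model of $\Delta$ and of the left-hand side of (2). Reinterpret $\mathtt{ans}$ as the set of all $y$ satisfying $F[\bar\sigma,y]$, which affects neither $\Delta$ nor any formula in (2). Now $Q$ is true, hence so is $S_0$ by (D2), and hence so is $C\lor\mathtt{ans}(r)$ by soundness. By the choice of $\mathtt{ans}$, this clause says $C\lor F[\bar\sigma,r]$. The last claim follows from (D1). ∎

**Theorem 2 [Correctness of Synthesis].** *For every run of a sound inference system, $P[\bar x]$ is a program for (1). This remains true if branches whose term $r_i$ is a variable are omitted before forming (3).*

*Proof.* The term $P$ is computable by construction. Fix a model of $A_1,\dots,A_n$ and a variable assignment. Give $\bar\sigma$ the values of $\bar x$, expand to a model of $\Delta$ by (D1), and interpret $\mathtt{ans}$ as the set of all $y$ satisfying $F[\bar\sigma,y]$. These choices affect no symbol of (1) or of $P[\bar x]$, so it suffices to show that $\mathtt{ans}(P[\bar\sigma])$ holds.

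Since $\square$ is false, the run has a first false clause. It does not come from (R1), because $Q$ is true and so $S_0$ is true by (D2). It does not come from (R2), by soundness. It is therefore the ground clause $C_j$ of some branch $(C_j,r_j)$.

The clauses $C_1,\dots,C_{j-1}$ occur earlier and are true, so $P[\bar\sigma]$ has the value of $r_j$. The clause $C_j\lor\mathtt{ans}(r_j)$ also occurs earlier and is true, so $\mathtt{ans}(r_j)$ holds. This proves the first claim.

Now omit some branches whose terms are variables. If branch $j$ is kept, the argument is unchanged. Otherwise $r_j$ is a variable $z$. As $C_j\lor\mathtt{ans}(z)$ is true and $C_j$ is ground and false, $\mathtt{ans}$ holds of every value, including that of $P[\bar\sigma]$. ∎

**Lemma 3 [Soundness of the Extended Calculus].** *Every inference of the form (4) is sound.*

*Proof.* Fix an interpretation in which the premises are true, and an assignment $v$. Let $w$ give each variable $x$ the value of $x\theta$ under $v$. We must show that $D\lor B\lor R$ holds under $w$, and from now on we evaluate everything under $w$.

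Suppose that $D$ and $B$ are false. Then $E$ and $E'$ have the same value. Put $i=2$ if the rule has two premises and $H$ is true, and $i=1$ otherwise. The side clauses $C,C'$ are parts of $B$ and hence false. It follows that $B_i$ is false:

- With two premises and $H$ false, $B_1$ is $H\lor C$.
- With two premises and $H$ true, the first literal of $B_2$ is false. In superposition, $s',s,t$ have the same value and $L[t]$ is false. In resolution, $K'$ is true because $K$ is.
- In factoring, $K'$ is false because $K$ is.
- In equality resolution, $s\not\simeq t$ is false because $s$ and $t$ have the same value.
- In equality factoring, $s\simeq t$ is false, $s'$ has the value of $s$, and $t'$ has the value of $t$. So $s'\simeq t'$ is false too.

The $i$th premise holds, so it has an answer literal and $\mathtt{ans}(r_i)$ is true. This excludes (a) and settles (b). In (c), the conditional term has the value of $r_i$. In (d), either $r_1\not\simeq r_2$ holds, or $r_1$ has the value of $r_i$. In every case $R$ holds. ∎
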